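# Exactness and Optimal Rates of Riemannian Laplace Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

The Riemannian Laplace Approximation turns Gaussian velocities into approximate posterior samples by following geodesics. With the Fisher metric it is known to be exact for reparameterized Gaussian location models under Jeffreys prior. We replace this sufficient condition by a classification of all regular models and smooth priors. When the base point and covariance are chosen optimally for each data set, the total variation error has only three possible polynomial orders: $n^{-1/2}$, $n^{-1}$ and $n^{-3/2}$. For a complete metric, any faster rate forces exactness at every sample size. We identify the models in each class and show that the Hausdorff MAP with Hessian precision attains the optimal order in all of them. We also give a modified geodesic equation that is exact on a still larger class and has error $O_P(n^{-1})$ for every regular model, and we prove that exactness forces flatness for metrics other than Fisher's as well.

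## 1 INTRODUCTION

The accuracy of a Gaussian approximation to a posterior depends on the coordinates in which it is formed. The Riemannian Laplace Approximation (RLA) of Bergamin et al. (2023) replaces the choice of coordinates by a choice of metric. Yu et al. (2024) proposed the Fisher metric. Their main result, Theorem 3, shows that the resulting method, RLA-F, is exact for Gaussian location models under Jeffreys prior in every parameterization. Their Theorem 2 gives asymptotic exactness, without a rate, when observed and expected information agree in some parameterization.

Later work has studied what such approximations can express. Da Costa et al. (2025) showed that every smooth positive density is reproduced exactly by a flat metric tailored to it, and asked when one transformation can serve a whole family of targets. David (2026) kept the Fisher metric fixed, gave a criterion for exact representation of a single target, and proved positive Wasserstein gaps in two families of non-identifiable regressions. These results do not determine the models for which the Fisher metric is exact, or its best error for the others. Outside the RLA family, higher-order accuracy is available through skew-symmetric corrections (Durante et al., 2024) and data-dependent polynomial maps (Katsevich and Katsevich, 2026). We do not improve on the rates of those different methods.

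We answer both questions for regular models of fixed dimension. Theorem 1 sorts all pairs of a model and a prior into four classes, with matching upper and lower bounds. The lower bounds allow every base point and covariance. Theorem 2 extends the exactness theorem of Yu et al. (2024) to a larger class and shows that no further extension is possible with the Fisher metric. Theorem 3 gives the limit law of the error of their version of the method, and shows that it is either exact or of order $n^{-1/2}$. The key step is a rigidity argument: an error of smaller order than $1/n$ forces the metric to be flat and the log-likelihood to be quadratic.

We then change the geometry. Theorem 4 enlarges the exact class again, using a connection known from the study of normal likelihood parameterizations (Hougaard, 1982; Kass, 1984; Amari, 1985). Theorem 5 treats arbitrary metrics at a single sample size.

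## 2 PRELIMINARIES

### 2.1 Model and assumptions

Let $\Theta\subseteq\mathbb R^D$ be open and connected. The densities $p(y|\theta)$, with respect to a $\sigma$-finite measure $\nu$, are positive, and $\ell_y(\theta)=\log p(y|\theta)$ is smooth in $\theta$. The prior has a smooth positive density $\pi$ and may be improper. The data $Y_1,\dots,Y_n$ are i.i.d. from $p(\cdot|\theta_0)$. We write $\lambda_n=\sum_i\ell_{Y_i}$ and denote the posterior by $\Pi_n$.

The Fisher metric and the skewness tensor are
$$G_{ij}=\mathbb E_\theta[\partial_i\ell\,\partial_j\ell],\qquad T_{ijk}=\mathbb E_\theta[\partial_i\ell\,\partial_j\ell\,\partial_k\ell].$$
Put $\rho=\pi/\sqrt{\det G}$, which is constant for Jeffreys prior. The *Hausdorff MAP* $\hat\theta$ maximizes $\lambda_n+\log\rho$, and $H$ is the negative Hessian of this function at $\hat\theta$.

Theorems 1–4 use the following assumptions. We abbreviate "with probability tending to one" to w.h.p., and call a random sequence *exponentially small* if its absolute value is at most $e^{-cn}$ w.h.p. for some $c>0$.

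**(A1)** $G$ is positive definite. For every compact $\mathcal K\subset\Theta$ and all $k,m\ge1$,
$$\int\Big(1+\sup_{\theta\in\mathcal K,\ 1\le|a|\le k}|\partial^a\ell_y(\theta)|\Big)^m\sup_{\theta\in\mathcal K}p(y|\theta)\,d\nu(y)<\infty .$$

**(A2)** For every $\theta_0$ and every neighbourhood $U$ of it, w.h.p. the posterior is proper and $\hat\theta$ exists and lies in $U$. Moreover, $\Pi_n(\Theta\setminus U)$ is exponentially small.

Assumption (A1) justifies all differentiations under expectations and uniform laws of large numbers below. We write $X_n\asymp r_n$ when both $X_n/r_n$ and $r_n/X_n$ are bounded in (outer) probability.

### 2.2 Riemannian geometry

**Derivatives along geodesics.** Let $\Gamma$, $\mathrm{Exp}$ and $d$ be the Christoffel symbols, exponential map and distance of $G$. Write $|v|_x^2=v^\top G(x)v$. Repeated indices are summed. For a smooth function $f$, put
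$$f^{[k]}(x,v)=\frac{d^k}{dt^k}f(\mathrm{Exp}_x(tv))\Big|_{t=0}.$$
We call $f$ *geodesically quadratic* if $f^{[3]}\equiv0$. We call the model geodesically quadratic if $\ell_y$ is so for almost every $y$.

**Standard facts.** We use three facts about Riemannian manifolds. For the first two, see do Carmo (1992) and Lee (2018). The third is the splitting theorem of Cheeger and Gromoll (1971).

- **(F1)** The Riemannian Jacobian $J_x$ of $\mathrm{Exp}_x$ satisfies $\log J_x(v)=-\frac16\mathrm{Ric}_x(v,v)+O(|v|^3)$. For a flat metric, $J_x\equiv1$.
- **(F2)** On a complete manifold, an exponential map without critical points is a covering map. On a complete flat manifold, $\mathrm{Exp}_x$ is a locally isometric covering.
- **(F3)** If a complete manifold with $\mathrm{Ric}\ge0$ contains a geodesic that is minimizing on all of $\mathbb R$, then it is an isometric product $\mathbb R\times M'$, with that geodesic running along the first factor.

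## 3 RIEMANNIAN LA

**Principle.** For $x\in\Theta$ and a positive definite $\Sigma$, let $Q_{x,\Sigma}$ be the law of $\mathrm{Exp}_x(V)$ with $V\sim\mathcal N(0,\Sigma)$. If a geodesic does not exist up to time one, its sample is sent to a point outside $\Theta$. The versions with *Hessian precision* and *Fisher precision* are
$$Q^H=Q_{\hat\theta,H^{-1}},\qquad Q^F=Q_{\hat\theta,(nG(\hat\theta))^{-1}}.$$
The smallest error that any version can achieve on the given data is
$$e_n=\inf_{x,\Sigma}\mathrm{TV}(\Pi_n,Q_{x,\Sigma}).$$

**Result of Yu et al. (2024).** The proof of their Theorem 3 treats $Y\sim\mathcal N(\phi^{-1}(\theta),S)$, with $\phi$ a diffeomorphism, $S$ fixed, and Jeffreys prior. It shows that $Q^F$ is exact and that the two precisions coincide. As in that proof, we use the Fisher information alone as the metric. Their variant that adds the negative Hessian of the log-prior depends on a choice of coordinates, and belongs with the general metrics of Section 4.4.

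## 4 EXACTNESS AND RATES

The proofs are in Section 8 of the Supplement.

### 4.1 Classification for the Fisher metric

**Theorem 1.** *Every pair of a model and a prior falls into exactly one of the following classes.*

| Class | Condition | Rate $r_n$ |
|---|---|---|
| (a) | $T\not\equiv0$ | $n^{-1/2}$ |
| (b) | $T\equiv0$, but the model is not geodesically quadratic | $n^{-1}$ |
| (c) | The model is geodesically quadratic, but $\log\rho$ is not | $n^{-3/2}$ |
| (d) | The model and $\log\rho$ are geodesically quadratic | exponentially small |

*In classes (a)–(c), $\mathrm{TV}(\Pi_n,Q^H)=O_P(r_n)$ at every $\theta_0$, and $e_n\asymp r_n$ for all $\theta_0$ in a nonempty open set. In class (a) this set can be taken to be $\{T\ne0\}$. In class (d), $\mathrm{TV}(\Pi_n,Q^H)$ is exponentially small at every $\theta_0$. In classes (c) and (d) the metric is flat.*

**Theorem 2.** *Suppose that $G$ is complete. The following are equivalent.*

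1. *$e_n=o_P(n^{-3/2})$ at every $\theta_0$.*
2. *$Q^H=\Pi_n$ for every $n$ and almost every sample with a proper posterior.*
3. *There is a diffeomorphism $\phi:\mathbb R^D\to\Theta$ such that the log-prior density of $u=\phi^{-1}(\theta)$ is a polynomial of degree at most two and, for almost every $y$,*
$$\ell_y(\phi(u))=c(y)+b(y)^\top u-\tfrac12u^\top A(y)u,\tag{1}$$
*where the symmetric matrix $A(Y)$ has mean $I$ under every parameter value.*

*Under Jeffreys prior, $o_P(n^{-1})$ suffices in the first condition.*

The theorem of Yu et al. (2024) is the implication from 3 to 2 in the special case of $A\equiv I$ and a constant prior density of $u$.

The reasoning behind both theorems is as follows. Any accurate approximation must be based within $O(n^{-1/2})$ of $\theta_0$. In normal coordinates at that base, a Gaussian cannot absorb the cubic and quartic terms of the log-posterior. If these terms are $o_P(1/n)$, the Kullback–Leibler divergence is half the squared distance and is quadratic along all geodesics. The Riccati equation then rules out curvature.

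### 4.2 Fisher precision

Choose linear coordinates with $G(\theta_0)=I$. Let $\xi_Y$ be the residual of the matrix $\nabla^2\ell_Y(\theta_0)$ after least-squares regression on the constants and the score. Its size is the statistical curvature of Efron (1975). Let $W$ be a centred Gaussian matrix with the covariance of $\xi_Y$, and let $Z\sim\mathcal N(0,I)$ be independent of $W$.

**Theorem 3.** *At every $\theta_0$,*
$$\sqrt n\,\mathrm{TV}(\Pi_n,Q^F)\ \xrightarrow{d}\ \tfrac12\,\mathbb E_Z\Big|\tfrac1{12}T(Z,Z,Z)+\tfrac12\big(Z^\top WZ-\operatorname{tr}W\big)\Big|.\tag{2}$$
*Either $\mathrm{TV}(\Pi_n,Q^F)\asymp n^{-1/2}$ on a nonempty open set of $\theta_0$, or $\ell_y^{[2]}(x,v)\equiv-|v|_x^2$ for almost every $y$. In the second case, if $G$ is complete, the model has a sufficient statistic with law $\mathcal N(\phi^{-1}(\theta),I)$ for a diffeomorphism $\phi:\mathbb R^D\to\Theta$, and under Jeffreys prior $Q^F=\Pi_n$ almost surely for every $n$.*

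Thus asymptotic exactness does not require observed and expected information to agree. On the other hand, for a complete metric and Jeffreys prior, the models of Yu et al. (2024) are, up to sufficiency, the only ones for which $Q^F$ has error $o_P(n^{-1/2})$ everywhere.

### 4.3 Geodesics with a skewness correction

Class (a) can be removed by changing the geodesic equation. We use Amari's $\alpha$-connection with $\alpha=1/3$. It is classical that this connection cancels the expected third derivative of the log-likelihood (Kass, 1984; Amari, 1985), and Kass and Slate (1994) used it for diagnostics of non-normality. To use it for sampling, we must also move the base point to account for the Jacobian. Put
$$\tilde\Gamma^k_{ij}=\Gamma^k_{ij}-\tfrac16G^{kl}T_{ijl},\qquad \omega_i=\partial_i(\lambda_n+\log\rho)+\tfrac16G^{kl}T_{ikl}.$$

**Algorithm 1.**

1. Find a zero $\tilde\theta$ of $\omega$, taking one nearest to $\hat\theta$ in Fisher distance if there are several.
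2. Set $\tilde H_{ij}=-\frac12(\partial_i\omega_j+\partial_j\omega_i)(\tilde\theta)$ and draw $V\sim\mathcal N(0,\tilde H^{-1})$.
3. Follow the geodesic of $\tilde\Gamma$ from $\tilde\theta$ with velocity $V$ for unit time.

The law $\tilde Q$ of the output does not depend on the parameterization.

**Theorem 4.** *At every $\theta_0$, the algorithm is well defined w.h.p. and $\mathrm{TV}(\Pi_n,\tilde Q)=O_P(n^{-1})$.*

*Suppose that (1) holds for a diffeomorphism $\phi:\mathbb R^D\to\Theta$, with no condition on the mean of $A$, and that the log-prior density of $u$ has degree at most two. If $\partial_kG_{ij}$ is symmetric in all three indices in the coordinates $u$, then $\tilde Q=\Pi_n$ for every $n$ and almost every sample with a proper posterior.*

*For $D=1$ the symmetry is automatic. This class then contains every model and prior for which some fixed complete metric, with some choice of base points and covariances, is exact in the same sense.*

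The general rate cannot be improved, since $\tilde Q=Q^H$ in class (b).

### 4.4 Other metrics

The last result needs no asymptotics and neither (A1) nor (A2).

**Theorem 5.** *Let $\Theta$ be simply connected and let $h$ be any smooth complete Riemannian metric on it. Let $\{\Pi_y\}$ be a family of distributions with smooth positive densities. Suppose that each has a Hausdorff MAP $x_y$ with respect to $h$, with positive definite Hessian precision $H_y$, and that the points $x_y$ are dense in $\Theta$.*

*Then the RLA with metric $h$, base $x_y$ and precision $H_y$ equals $\Pi_y$ for every $y$ if and only if there is an isometry from Euclidean $\mathbb R^D$ onto $(\Theta,h)$ under which every $\Pi_y$ is the image of a Gaussian.*

For such families, curved metrics give no exact cases beyond those given by a common reparameterization, the setting considered by Da Costa et al. (2025).

The theorem also gives a converse to Theorem 3 of Yu et al. (2024) at a single sample size. Take $h=G$ and Jeffreys prior, and suppose that the hypotheses of Theorem 5 hold. If $Q^F$ is exact and $H=nG(\hat\theta)$ for every sample, then $\lambda_n$ has Hessian $-nI$ in global Euclidean coordinates. The experiment is therefore a Gaussian location model up to sufficiency.

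## 5 EXAMPLES

In the two general families below, we assume (A1) and (A2).

**Exponential families.** In natural parameters, $T$ is the third derivative of the cumulant function. Every full exponential family other than the Gaussian location family is therefore in class (a). Algorithm 1 improves the order from $n^{-1/2}$ to $n^{-1}$.

**Regression.** Observe pairs $(X,Y)$ with $Y=f_\theta(X)+\varepsilon$, independent standard Gaussian noise, and a law of $X$ that is free of $\theta$. Then $T\equiv0$ and
$$\ell^{[3]}=(y-f)f^{[3]}-3f^{[1]}f^{[2]}.$$
If this vanishes identically, then $f$ is affine along geodesics and the metric is flat. Hence every regression that cannot be made linear by local reparameterization is in class (b). On suitable open sets its error has order $n^{-1}$ with Hessian precision and $n^{-1/2}$ with Fisher precision. Linear regression is in class (c) with a Student prior and in class (d) with a Gaussian prior.

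**Gaussian posteriors that the Fisher metric misses.** With independent standard Gaussian errors, let
$$y_1=\theta_1+\varepsilon_1,\qquad y_2=\theta_2+\varepsilon_2,\qquad y_3=\theta_3+\theta_1y_2+\varepsilon_3 .$$
The score is $(\varepsilon_1+y_2\varepsilon_3,\ \varepsilon_2,\ \varepsilon_3)$, so
$$G=\begin{pmatrix}2+\theta_2^2&0&\theta_2\\0&1&0\\\theta_2&0&1\end{pmatrix},\qquad\det G=2,\qquad T_{123}=1.$$
Jeffreys prior is constant and every posterior is exactly Gaussian. Nevertheless, $e_n\asymp n^{-1/2}$ at every $\theta_0$. An invariant prior and a target diffeomorphic to a Gaussian are thus not enough for exactness.

**An exact case for Algorithm 1.** Let $y_1\sim\mathcal N(\theta,1)$ and $y_2|y_1\sim\mathcal N(\theta y_1,1)$, with a Gaussian prior. Here $G=2+\theta^2$ and $T=6\theta$. Thus $e_n\asymp n^{-1/2}$ for $\theta_0\ne0$, while $\tilde Q$ is exact in every parameterization.

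## 6 DISCUSSION AND CONCLUSIONS

**Main observation.** Only three polynomial rates are possible for a model under the Fisher metric, and a curved Fisher metric never has error $o_P(1/n)$ at all parameter values.

**On the scope.** The dimension is fixed, and singular models are excluded. Velocities are centred, as in the definition of RLA. David (2026) also allows a nonzero mean, and that changes the classification. For example, take $y_1\sim\mathcal N(\theta,I_2)$ and $y_2|y_1\sim\mathcal N(y_{11}\theta_2-y_{12}\theta_1,1)$ with a constant prior. In polar coordinates the metric is $2\,dr^2+(2r^2+r^4)\,d\varphi^2$, which is curved. Yet $\mathrm{Exp}_0$ is the identity and all posteriors are Gaussian.

**Recommendations.** For regular models, the rates favour Hessian precision over Fisher precision. When $T\ne0$, further tuning of the base or covariance cannot improve the order, whereas Algorithm 1 does.

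---

# Supplementary Materials

## 7 CONTENTS

Section 8.1 proves the rigidity lemma. Section 8.2 bounds the error above and below by derivatives of the log-posterior. Sections 8.3–8.7 prove the five theorems.

## 8 PROOFS

### 8.1 Rigidity

The following lemma compares the Kullback–Leibler divergence with the squared distance. Comparisons of this kind were studied for preferred point metrics by Critchley et al. (1994). Put $\kappa(x,v)=\mathbb E_x\ell^{[4]}(x,v)$.

**Lemma 1.**

1. *$\mathbb E_x[\ell^{[2]}(x,v)\,\partial_w\ell(x)]=-\frac12T(v,v,w)$ and $\mathbb E_x\ell^{[3]}(x,v)=\frac12T(v,v,v)$.*
2. *If $T\equiv0$ and $\kappa\equiv0$, then $\mathbb E_x[\ell^{[3]}(x,v)\,\partial_w\ell(x)]=0$ for all $x,v,w$.*
3. *If the model is geodesically quadratic, then $T\equiv0$ and $G$ is flat. If $G$ is also complete, each $\mathrm{Exp}_x$ is an isometry onto $\Theta$.*

*Proof.* **Part 1.** Differentiating the definition of $G$ gives
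$$\partial_kG_{ij}=\mathbb E[\partial_{ik}\ell\,\partial_j\ell]+\mathbb E[\partial_{jk}\ell\,\partial_i\ell]+T_{ijk},\qquad G_{kl}\Gamma^l_{ij}=\mathbb E[\partial_{ij}\ell\,\partial_k\ell]+\tfrac12T_{ijk}.\tag{3}$$
Since $\ell^{[2]}=(\partial_{ij}\ell-\Gamma^k_{ij}\partial_k\ell)v^iv^j$, the first identity follows. Differentiating $\int p\,d\nu=1$ three times along a geodesic gives
$$\mathbb E\big[\ell^{[3]}+3\ell^{[1]}\ell^{[2]}+(\ell^{[1]})^3\big]=0,$$
which yields the second.

**Part 2.** Let $K(x,\theta)=\mathbb E_x[\ell(x)-\ell(\theta)]$. The hypotheses and Part 1 give
$$K(x,\mathrm{Exp}_xv)=\tfrac12|v|_x^2+O(|v|^5)$$
for every $x$. Hence all derivatives of $K-\frac12d^2$ of order at most four vanish on the diagonal. This is immediate in the coordinates $(x,\mathrm{Exp}_x^{-1}\theta)$ and therefore holds in any coordinates.

Evaluate both functions at $(x+sw,\mathrm{Exp}_x(tv))$ and apply $\partial_s\partial_t^3$ at $s=t=0$. By the first variation formula, the $s$-derivative of $\frac12d^2$ at $s=0$ is $-t\,v^\top G(x)w$. This is linear in $t$, so $\frac12d^2$ contributes zero. The contribution of $K$ is $-\mathbb E_x[\partial_w\ell\;\ell^{[3]}]$, which must therefore vanish.

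**Part 3.** Part 1 gives $T\equiv0$. Each $K(x,\cdot)$ is quadratic along every geodesic. In particular,
$$K(x,\mathrm{Exp}_xv)=\tfrac12|v|_x^2\tag{4}$$
wherever the left side is defined, so $K=\frac12d^2$ near the diagonal.

Let $\gamma$ be a unit-speed geodesic, and work in a parallel orthonormal frame of $\dot\gamma^\perp$. Let $\mathsf R(s)$ be the symmetric matrix of the curvature operator $w\mapsto \mathrm{Riem}(w,\dot\gamma)\dot\gamma$. For small $r>0$, let $S(s,r)$ be the Riemannian Hessian of $x\mapsto\frac12d^2(x,\gamma(s-r))$ at $x=\gamma(s)$, restricted to $\dot\gamma^\perp$. The Jacobi equation gives the standard expansion
$$S(s,r)=I-\tfrac13r^2\mathsf R(s)+O(r^3).$$
For every $x$ near $\gamma(s)$, the function $r\mapsto \frac12d^2(x,\gamma(s-r))=K(x,\gamma(s-r))$ is a polynomial of degree at most two. So are its derivatives in $x$. The remainder in the expansion is therefore zero.

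For fixed $t$ and $r=s-t>0$, the Hessian of the distance from $\gamma(t)$ is then
$$\mathsf U(s)=r^{-1}I-\tfrac13r\,\mathsf R(s).$$
It satisfies the Riccati equation $\mathsf U'+\mathsf U^2+\mathsf R=0$ (Lee, 2018, Chapter 11). Substitution gives
$$-\tfrac13r\,\mathsf R'(s)+\tfrac19r^2\,\mathsf R(s)^2=0.$$
Varying $t$ with $s$ fixed shows that $\mathsf R(s)^2=0$, and symmetry gives $\mathsf R(s)=0$. As $\gamma$ was arbitrary, $G$ is flat.

If $G$ is complete, $\mathrm{Exp}_x$ is a locally isometric covering by (F2). By (4), the only preimage of $x$ is $0$, so the covering has one sheet. ∎

### 8.2 Local bounds

Fix $\theta_0$ and linear coordinates with $G(\theta_0)=I$. Up to and including Lemma 2, $\mathrm{Exp}$ may be the exponential map of either $\Gamma$ or $\tilde\Gamma$.

Choose a small $\delta>0$ and then a small ball $U$ about $\theta_0$. For $x\in U$, the map $\mathrm{Exp}_x$ is a diffeomorphism on $\{|v|\le\delta\}$, and its image contains a fixed neighbourhood of $\theta_0$. Define
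$$F_x(v)=(\lambda_n+\log\pi)(\mathrm{Exp}_xv)+\log\det\partial_v\mathrm{Exp}_x(v),\qquad f_x(z)=F_x(z/\sqrt n)-F_x(0),$$
for $z$ in $B_n=\{|z|\le\delta\sqrt n\}$. By (A2), apart from exponentially small mass, the posterior density of $z=\sqrt n\,\mathrm{Exp}_x^{-1}\theta$ is proportional to $e^{f_x}$ on $B_n$.

By the uniform law of large numbers, the derivatives of $F_x/n$ of positive order converge uniformly to continuous limits. The limit of the Hessian is $-I$ at $(x,v)=(\theta_0,0)$. Hence, for $\delta$ and $U$ small enough, uniformly over $x\in U$ and $z\in B_n$,
$$\|\partial^kf_x(z)\|=O_P(n^{1-k/2})\quad(k\ge2),\qquad\partial^2f_x(z)\preceq-\tfrac12I\quad\text{w.h.p.}\tag{5}$$
Write $U_{n,M}=\{x:|x-\theta_0|\le M/\sqrt n\}$. Since $\nabla\lambda_n(\theta_0)=O_P(\sqrt n)$, we have $\partial f_x(0)=O_P(1)$ uniformly on $U_{n,M}$. Expanding the equation for the consistent estimator $\hat\theta$ gives
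$$\sqrt n(\hat\theta-\theta_0)=n^{-1/2}\nabla\lambda_n(\theta_0)+o_P(1),\qquad H/n\to I\ \text{in probability}.\tag{6}$$

For the connection $\Gamma$, the function $F_x$ equals $(\lambda_n+\log\rho)\circ\mathrm{Exp}_x+\log J_x$ up to a constant. By (F1),
$$\partial f_{\hat\theta}(0)=0,\qquad\partial^2f_{\hat\theta}(0)=-H/n+O_P(1/n),\tag{7}$$
and the error term vanishes if $G$ is flat. By (5)–(7), the posterior of $\sqrt n(\theta-\theta_0)$ is tight in probability.

We also use the following linearization. Let $a_y(x)$ be a linear combination, with smooth coefficients, of $1$ and of derivatives of $\ell_y$ of positive order at $x$. Suppose that $\mathbb E_xa_Y(x)=0$ for all $x$. Differentiating this identity gives $\mathbb E_x\nabla a=-\mathbb E_x[a\nabla\ell]$. Therefore, uniformly on $U_{n,M}$,
$$\frac1{\sqrt n}\sum_ia_{Y_i}(x)=\frac1{\sqrt n}\sum_ia_{Y_i}(\theta_0)-\sqrt n(x-\theta_0)^\top\mathbb E_{\theta_0}[a\nabla\ell]+o_P(1).\tag{8}$$

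**Lemma 2.** *Suppose that $x_n\to\theta_0$ and $\Lambda_n\to I$ in probability, with $\Lambda_n$ symmetric and $\partial f_{x_n}(0)=0$ w.h.p. Put*
$$R(z)=\big(f_{x_n}(z)+\tfrac12z^\top\Lambda_nz\big)1_{B_n}(z).$$
*Suppose that $|R(z)|\le O_P(1)\,\epsilon_n(1+|z|)^4$ uniformly in $z$, where $0\le\epsilon_n\to0$. Then, up to an exponentially small term,*
$$\mathrm{TV}(\Pi_n,Q_{x_n,(n\Lambda_n)^{-1}})=\tfrac12\mathbb E|R(Z)-\mathbb ER(Z)|+O_P(\epsilon_n^2)=O_P(\epsilon_n),$$
*where the expectations are over $Z\sim\mathcal N(0,\Lambda_n^{-1})$.*

*Proof.* By (5), w.h.p. $f_{x_n}(z)\le-|z|^2/4$ on $B_n$. Together with $|e^R-1-R|\le R^2\max(1,e^R)$, this gives
$$\mathbb E|e^R-1-R|=O_P(\epsilon_n^2).$$
In particular $\mathbb Ee^R\to1$. The law of $Z$ and its tilt by $e^R/\mathbb Ee^R$ both give exponentially small mass to the complement of $B_n$. Up to exponentially small mass, the approximation and the posterior are their images under the same injective map on $B_n$. The distance between the law of $Z$ and its tilt is $\frac12\mathbb E|e^R/\mathbb Ee^R-1|$, and the claim follows by expansion. ∎

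For lower bounds we must exclude distant base points and geodesics that return many times. From here on, $\mathrm{Exp}$ belongs to $G$ unless stated otherwise.

**Lemma 3.** *There are $\delta_0,C_0>0$ such that for all $x\in\Theta$, all $\Sigma$, all $0<\epsilon\le\delta_0$ and all $t_0>0$, a velocity $V\sim\mathcal N(0,\Sigma)$ satisfies*
$$\mathbb P\big(d(\mathrm{Exp}_xV,\theta_0)\le\epsilon,\ |V|_x\ge t_0\big)\le2\epsilon\Big(\frac1{\delta_0}+\frac{C_0}{t_0}\Big).$$

*Proof.* Choose $\delta_0$ so that every geodesic of length at most $\delta_0$ that starts within distance $\delta_0$ of $\theta_0$ is minimizing.

Condition on the direction of $V$, and let $\gamma$ be the corresponding unit-speed geodesic. The conditional density $m$ of $|V|_x$ is a rescaled $\chi_D$ density. It is unimodal, and $t\,m(t)\le C_0/2$ for a constant $C_0$ depending only on $D$.

Split $[t_0,\infty)$ into intervals $I_j$ of length $\delta_0$. Two times in the same $I_j$ at which $\gamma$ is within $\epsilon$ of $\theta_0$ differ by at most $2\epsilon$, because the segment between them is minimizing. The conditional probability is therefore at most $2\epsilon\sum_j\sup_{I_j}m$. Each supremum is at most the average of $m$ over $I_j$ plus its variation there. The averages sum to at most $1/\delta_0$. By unimodality, the variations sum to at most $2\sup_{t\ge t_0}m(t)\le C_0/t_0$. ∎

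**Lemma 4.** *For every $\eta>0$ and $k\ge3$ there are $M,c,C>0$ such that, for all large $n$, with probability at least $1-\eta$,*
$$e_n\ge c\min\Big\{1,\ \inf_{x\in U_{n,M}}\max_{3\le j\le k}\|\partial^jf_x(0)\|\Big\}-C\sup_{x\in U,\,|z|\le1}\|\partial^{k+1}f_x(z)\|-e^{-cn}.$$

*Proof.* Choose $M_1$ so that, with probability at least $1-\eta/2$, the posterior gives mass at least $7/8$ to the Fisher ball of radius $\epsilon=M_1/\sqrt n$ about $\theta_0$. Taking $c\le1/8$, we need only consider pairs $(x,\Sigma)$ whose error is at most $1/8$. For these, $Q_{x,\Sigma}$ gives the ball mass at least $3/4$.

Apply Lemma 3 with $t_0=16C_0\epsilon$. For large $n$ its bound is at most $1/4$, so
$$\mathbb P\big(d(\mathrm{Exp}_xV,\theta_0)\le\epsilon,\ |V|_x<t_0\big)\ge\tfrac12 .$$
It follows that $d(x,\theta_0)\le\epsilon+t_0$. Projecting $V$ onto a top eigenvector of $\Sigma$ also shows that $\|\Sigma\|=O(t_0^2)$. Thus $x\in U_{n,M}$ and $\|\Sigma\|\le M/n$ for a constant $M$. In particular, $\mathbb P(|V|>\delta)\le e^{-cn}$.

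Let $p$ be the posterior density of $z$ on the unit ball, and let $q$ be the density of $\mathcal N(0,n\Sigma)$. Since $\mathrm{Exp}_x$ is injective on $\{|v|\le\delta\}$,
$$\mathrm{TV}(\Pi_n,Q_{x,\Sigma})\ge\tfrac12\int_{|z|\le1}|p-q|\,dz-e^{-cn}.$$
By (5) and the bound on $\partial f_x(0)$, both $\sup_{|z|\le1}|f_x|$ and $\int_{B_n}e^{f_x}$ are $O_P(1)$ uniformly on $U_{n,M}$. So, with probability at least $1-\eta/2$, we have $p\ge c_1>0$ on the unit ball for all these $x$. Then
$$|p-q|\ge\tfrac12c_1\min\{1,|\log(p/q)|\}.$$

Let $P$ be the Taylor polynomial of degree $k$ of $\log(p/q)$ at $0$. Since $\log q$ is quadratic, the terms of $P$ of degree at least three and the Taylor remainder are those of $f_x$. Let $s=\sup_{|z|\le1}|P|$. If $s>0$, then $\min(1,|P|)\ge\min(1,s)|P|/s$ on the unit ball. Equivalence of norms on polynomials of degree at most $k$ now gives
$$\int_{|z|\le1}\min(1,|P|)\,dz\ge c_2\min\Big\{1,\max_{3\le j\le k}\|\partial^jf_x(0)\|\Big\}.$$
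Subtracting the Taylor remainder proves the lemma. ∎

### 8.3 Theorem 1

By Lemma 1, the four classes form a partition, and the metric is flat in (c) and (d). For $j\ge3$, uniformly over $x\in U$ and unit vectors $v$,
$$\partial^jf_x(0)[v,\dots,v]=n^{-j/2}\Big(\sum_i\ell^{[j]}_{Y_i}(x,v)+O(1)\Big).\tag{9}$$
For all upper bounds we apply Lemma 2 with $x_n=\hat\theta$ and $\Lambda_n=H/n$. By (5) and (7), on $B_n$,
$$R(z)=\tfrac16\partial^3f_{\hat\theta}(0)[z,z,z]+O_P(n^{-1})(1+|z|)^4.\tag{10}$$

**Class (a).** By (5) and (10), Lemma 2 applies with $\epsilon_n=n^{-1/2}$. By (9) and Lemma 1, $\sqrt n\,\partial^3f_x(0)$ converges in probability to $\frac12T(\theta_0)$, uniformly on $U_{n,M}$. If $T(\theta_0)\ne0$, Lemma 4 with $k=3$ gives the matching lower bound, since its remainder is $O_P(n^{-1})$.

**Class (b).** Now $\mathbb E_x\ell^{[3]}(x,v)=0$ for all $x$. By (8) and (9), $\partial^3f_{\hat\theta}(0)=O_P(n^{-1})$, so Lemma 2 applies with $\epsilon_n=n^{-1}$.

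For the lower bound we use Lemma 4 with $k=4$, whose remainder is $O_P(n^{-3/2})$. Suppose first that $\kappa\not\equiv0$. By (9),
$$n\,\partial^4f_x(0)[v,v,v,v]=\kappa(\theta_0,v)+o_P(1)$$
uniformly on $U_{n,M}$. Hence $e_n\asymp n^{-1}$ on the open set where $\kappa(\theta_0,\cdot)\ne0$.

Suppose instead that $\kappa\equiv0$. The continuous function $\sigma^2(x,v)=\mathbb E_x[\ell^{[3]}(x,v)^2]$ is not identically zero. Otherwise, for almost every $y$, the function $\ell^{[3]}_y$ would vanish on a countable dense set of pairs $(x,v)$, and hence everywhere. Take $\theta_0$ in the nonempty open set where $\sigma^2(\theta_0,v)>0$ for some unit vector $v$. By Part 2 of Lemma 1, the middle term on the right of (8) vanishes for $a=\ell^{[3]}(\cdot,v)$. Thus, uniformly on $U_{n,M}$,
$$n\,\partial^3f_x(0)[v,v,v]=n^{-1/2}\sum_i\ell^{[3]}_{Y_i}(\theta_0,v)+o_P(1).$$
The leading term does not depend on $x$ and converges to a nondegenerate normal law. It is therefore bounded away from zero in probability, and $e_n\asymp n^{-1}$.

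**Classes (c) and (d).** Flatness gives $J_x\equiv1$. Hence $f_x(z)$ is a polynomial of degree at most two plus $\log\rho(\mathrm{Exp}_x(z/\sqrt n))$. Its third and fourth derivatives are uniformly $O(n^{-3/2})$ and $O(n^{-2})$, and
$$\partial^3f_x(0)[v,v,v]=n^{-3/2}(\log\rho)^{[3]}(x,v).$$
Since (7) has no error term, Lemma 2 applies with $\epsilon_n=n^{-3/2}$. In class (c), Lemma 4 with $k=3$ gives the matching lower bound wherever $(\log\rho)^{[3]}(\theta_0,\cdot)\ne0$. In class (d), $R=0$ and Lemma 2 applies with $\epsilon_n=0$. ∎

### 8.4 Theorem 2

**From 1 to 3.** By Theorem 1, condition 1 excludes classes (a)–(c). Under Jeffreys prior class (c) cannot occur, so $o_P(n^{-1})$ is enough.

By Lemma 1, composing $\mathrm{Exp}_x$ with a linear isometry gives an isometry $\phi:\mathbb R^D\to\Theta$. Geodesics are straight lines in $u$, so $\ell_y\circ\phi$ and $\log\rho\circ\phi$ have zero third derivatives. This gives (1). In these coordinates $\mathbb E_uA=G=I$, and $\rho\circ\phi$ is the prior density of $u$.

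**From 3 to 2.** In the coordinates $u$ we have $G=\mathbb E_uA=I$, so the exponential map is a translation. The log-posterior has degree at most two, so the posterior is Gaussian whenever it is proper. Its mean is the Hausdorff MAP and its precision is $H$.

**From 2 to 1.** By (A2), $e_n=0$ w.h.p. ∎

### 8.5 Theorem 3

Let $a_y(x)$ be the matrix of the quadratic form $\ell_y^{[2]}(x,v)+|v|_x^2$. It has mean zero under $x$. By (6) and (8),
$$n^{-1/2}\sum_ia_{Y_i}(\hat\theta)=W_n+o_P(1),\qquad W_n=n^{-1/2}\sum_i\xi_{Y_i}\xrightarrow{d}W.$$
Here we used that $a_y(\theta_0)$ differs from $\nabla^2\ell_y(\theta_0)$ by an affine function of the score, so the two have the same regression residual.

Apply Lemma 2 with $x_n=\hat\theta$ and $\Lambda_n=G(\hat\theta)$. By (5), (9) and Lemma 1, on $B_n$,
$$\sqrt n\,R(z)=\tfrac12z^\top W_nz+\tfrac1{12}T(z,z,z)+o_P(1)(1+|z|)^4 .$$
The right side of (2) is a continuous function of $W$, so (2) follows.

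A centred Gaussian matrix with nonzero covariance is nonzero almost surely. The limit in (2) is therefore almost surely positive whenever $T(\theta_0)\ne0$ or $\mathbb E_{\theta_0}\|\xi_Y\|^2>0$. These points form an open set.

Suppose that this set is empty. By Part 1 of Lemma 1, $a_Y$ is uncorrelated with the score. Hence $a_Y=\xi_Y=0$ almost surely at every parameter value. By continuity, $\ell_y^{[2]}(x,v)\equiv-|v|_x^2$ for almost every $y$. Geodesics have constant speed, so the model is geodesically quadratic.

If $G$ is complete, Lemma 1 now gives (1) with $A\equiv I$. Thus
$$p(y|\phi(u))=p(y|\phi(0))\exp\big(b(y)^\top u-\tfrac12|u|^2\big).$$
The statistic $b(Y)$ is sufficient. Integrating over $y$ identifies its moment generating function, and shows that $b(Y)\sim\mathcal N(u,I)$. Under Jeffreys prior the posterior of $u$ is $\mathcal N(n^{-1}\sum_ib(Y_i),\,I/n)$, which is $Q^F$. ∎

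### 8.6 Theorem 4

**The rate.** On a fixed small ball about $\theta_0$, the symmetric part of $\partial\omega$ is at most $-nI/2$ w.h.p. Also $\omega(\hat\theta)=O_P(1)$. Hence $\omega$ points strictly inward on the sphere of radius $(2|\omega(\hat\theta)|+1)/n$ about $\hat\theta$. By Brouwer's theorem it has a zero inside. It follows that $\tilde\theta-\hat\theta=O_P(n^{-1})$ and $\tilde H/n\to I$ in probability.

Now form $F_x$, $f_x$ and $\ell^{[3]}$ with the connection $\tilde\Gamma$. The log-determinant of its exponential map is $-\tilde\Gamma^k_{ki}v^i+O(|v|^2)$. Since $\Gamma^k_{ki}=\partial_i\log\sqrt{\det G}$, we obtain $\partial F_x(0)=\omega(x)$.

At $\tilde\theta$, the gradient of $\lambda_n$ is $O_P(1)$. Both $-\partial^2F_{\tilde\theta}(0)$ and $\tilde H$ therefore equal $-\nabla^2\lambda_n(\tilde\theta)+O_P(1)$. Thus (7) and (10) hold with $\tilde\theta,\tilde H$ in place of $\hat\theta,H$.

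For any connection $\Gamma'$, the chain rule gives
$$\mathbb E\ell^{[3]}=\mathbb E\,\partial^3\ell[v,v,v]+3\,v^\top G\,\Gamma'(v,v).$$
For $\Gamma'=\Gamma$ this is $\frac12T(v,v,v)$, so for $\Gamma'=\tilde\Gamma$ it is zero. By (8) and (9), $\partial^3f_{\tilde\theta}(0)=O_P(n^{-1})$. Lemma 2 now applies with $\epsilon_n=n^{-1}$.

**Exactness.** In the coordinates of (1), $G=\mathbb E_uA$, so $\mathbb E[\partial_{ij}\ell\,\partial_k\ell]=-\partial_kG_{ij}$. By (3),
$$T_{ijk}=\partial_iG_{jk}+\partial_jG_{ik}+\partial_kG_{ij},\qquad G_{kl}\tilde\Gamma^l_{ij}=-\partial_kG_{ij}+\tfrac13T_{ijk}.$$
The symmetry assumption gives $\tilde\Gamma=0$. Then $\omega$ is the gradient of the log-posterior of $u$. Algorithm 1 is therefore the Euclidean Laplace approximation of a Gaussian, and is exact.

**Maximality for $D=1$.** A complete metric is Euclidean in its arc length $u\in\mathbb R$. If it is exact, then almost all proper posteriors are Gaussian in $u$. By (A2), proper posteriors occur with positive probability for some $n$. By Fubini's theorem, adding an observation $y$ keeps the posterior proper for almost every $y$. So $\ell_y$ is a difference of two quadratic polynomials in $u$, for almost every $y$. Subtracting $\lambda_n$ from a quadratic log-posterior shows that the log-prior also has degree at most two. ∎

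### 8.7 Theorem 5

The condition is sufficient, because in Euclidean coordinates the method is the Laplace approximation of a Gaussian. For necessity, all geometric objects now refer to $h$. Fix $y$ and write $x=x_y$.

We first show that $\mathrm{Exp}_x$ is a diffeomorphism. This step is also in David (2026, Propositions 3 and 4). If $v_0$ were a critical point, the image of the ball of radius $\epsilon$ about $v_0$ would have volume $o(\epsilon^D)$. Its probability would be at least $c\epsilon^D$, contradicting the local boundedness of the density of $\Pi_y$. By (F2) and simple connectedness, $\mathrm{Exp}_x$ is a diffeomorphism.

Let $L_y$ be the log-density of $\Pi_y$ with respect to Riemannian volume. Exactness means that
$$L_y(\mathrm{Exp}_xv)+\log J_x(v)=\text{const}-\tfrac12v^\top H_yv .$$
The first term already has Hessian $-H_y$ at $v=0$. By (F1), $\mathrm{Ric}_x=0$. Since the points $x_y$ are dense, $\mathrm{Ric}\equiv0$.

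By the Hopf–Rinow theorem and the injectivity of $\mathrm{Exp}_x$, we have $d(x,\mathrm{Exp}_xv)=|v|_x$ for all $v$ at each $x=x_y$. By continuity this holds at every $x\in\Theta$. Every geodesic is therefore minimizing on all of $\mathbb R$.

By (F3), each tangent direction splits off a Euclidean factor, so all sectional curvatures vanish. By (F2), the exponential maps are then isometries from Euclidean space onto $\Theta$, and any two differ by an affine isometry. Each $\Pi_y$ is the image of a Gaussian under $\mathrm{Exp}_{x_y}$, and hence under any one fixed exponential map. ∎
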